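# Sharp regime shifts for probability flow ODEs under convexity beyond a distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein guarantees for probability flow ODEs with multimodal data often rest on a *regime shift*: after finite time, the forward process makes the data log-concave. Under weak log-concavity, the known shift time grows with the depth of the wells and requires strong convexity at large scales. We show that neither feature is needed. If the gradient of the potential is monotone on all pairs of points at distance at least $D$, then Gaussian noise of variance $D^2/4$ makes the density log-concave, in every dimension. This class contains multimodal laws with exponential tails. The constant is optimal, and we determine the worst-case convexity profile at every noise level and distance. We also prove that positivity of the profile at a *single* distance forces a regime shift, with an exact threshold given by a theta function. As an application, we extend the 2-Wasserstein bound for the exponential integrator beyond sub-Gaussian data.

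## 1 Introduction

Diffusion models add Gaussian noise to data and generate samples by reversing this process, for instance along the probability flow ODE (Song et al., 2021). How strongly this ODE amplifies errors depends on how far the noisy laws are from being log-concave.

Kremling, Iafrate, Taheri and Lederer (2025) measure this through the convexity profile $\kappa_V(r)$ of $V=-\log p_0$, the least average curvature of $V$ along a segment of length $r$. They assume $(\alpha,M)$-weak log-concavity with $\alpha>0$, that is,
$$
\kappa_V(r)\ge \alpha-\frac{2\sqrt M}{r}\tanh\frac{\sqrt M r}{2}\qquad\text{for all } r>0. \tag{1}
$$
They deduce that noise of variance $(M-\alpha)_+/\alpha^2$ creates log-concavity. Condition (1) constrains the profile at every distance, and it forces sub-Gaussian tails.

Which part of the profile causes the regime shift? We show that it suffices to know where the profile stops being negative.

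**Contributions.**

1. If $\kappa_V(r)\ge\alpha\ge0$ for all $r\ge D$, we find the optimal lower bound on the profile of every noisy law (Theorem 2). The shift occurs by variance $D^2/4$, even when $\alpha=0$ and however negative the profile is below $D$ (Corollary 3).
2. If $\kappa_V(D)>0$ for one distance $D$, a shift still occurs, and we compute its worst-case time (Theorem 4). No strictly negative nondecreasing lower bound on the profile guarantees a shift (Proposition 5).
3. We derive a Wasserstein bound for the discretized ODE that allows exponential tails and needs no assumption on the time regularity of the score (Theorem 7).

| Information on the profile | Noise variance that guarantees log-concavity | Limiting extremal law |
|---|---|---|
| $\kappa_V(r)\ge0$ for all $r\ge D$ | $D^2/4$ | two atoms |
| $\kappa_V(D)\ge\alpha>0$ | $s^*\sim\frac{D^2}{2\pi^2}\log\frac1{\alpha D^2}$ as $\alpha D^2\to0$ | discrete Gaussian |
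| $\kappa_V\ge\underline\kappa$, with $\underline\kappa<0$ nondecreasing | none | |

*Table 1. Summary of the regime shift results. Both thresholds are optimal in every dimension.*

### 1.1 Related work

Log-concavity is preserved by the heat flow (Prékopa, 1973). It is created in finite time for compactly supported laws (Lee and Vázquez, 2003; Bardet et al., 2018). Brigati and Pedrotti (2025) ask which other laws have this property. They prove it for log-Lipschitz perturbations of strongly log-concave laws and show that no tail decay condition suffices.

The convexity profile comes from the theory of reflection coupling (Eberle, 2016). Conforti (2024) proved the propagation result behind (1), which Gentiloni-Silveri and Ocello (2025) and Kremling et al. (2025) turned into regime shifts. The most general propagation theorem we know is that of Chaintron, Conforti and Eichinger (2025), who compare the profile with a solution of a viscous Burgers equation. If the initial lower bound is nonpositive and not identically zero, the Hopf–Cole formula makes that solution negative at all times. This comparison therefore does not detect the shift at $\alpha=0$.

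Our proofs use different tools: the localization lemma of Lovász and Simonovits (1993), the cut criterion of Karlin and Novikoff (1963), and monotone likelihood ratios. The main new step compares the density with a maximum of two translates of one log-concave function.

For the sampler, we follow the error decomposition of Gao and Zhu (2024) and Kremling et al. (2025). Bounding the flow by integrated Hessian estimates is the method of Kim and Milman (2012) and Mikulincer and Shenfeld (2023). Recent Wasserstein bounds under related regularity conditions include Stéphanovitch (2026) and Koike (2026).

**Paper outline.** Section 2 fixes the setting, and Section 3 introduces our class of potentials. Section 4 states the results. Section 5 reduces the two main theorems to dimension one, and Section 6 concludes. The remaining proofs are in the Appendix.

**Notation.** We write $\gamma_s$ for the density of $\mathcal N(0,sI)$, $|\cdot|$ for the Euclidean norm, and $\|X\|_{L_p}=(\mathbb E|X|^p)^{1/p}$. Throughout, $R=D/2$, and $C$ denotes a universal constant. Potentials of probability densities are specified up to an additive constant.

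## 2 Preliminaries on score-based generative models

Let $p_0=e^{-V}$ be a probability density with $V\in C^1(\mathbb R^d)$. The forward process is $dX_t=-f(t)X_t\,dt+g(t)\,dB_t$ with $X_0\sim p_0$. Its law $p_t$ is that of $a(t)(X_0+\sqrt{s(t)}Z)$, where $Z$ is an independent standard Gaussian and
$$
a(t)=e^{-\int_0^tf},\qquad s(t)=\int_0^t g^2/a^2 .
$$
Thus $p_t$ is log-concave exactly when $V_s:=-\log(p_0*\gamma_s)$ is convex at $s=s(t)$. After dividing the state by $a(t)$, the probability flow ODE becomes
$$
\frac{dx}{ds}=\frac12\nabla V_s(x), \tag{2}
$$
run from $s(T)$ down to $0$.

Call a potential $U$ *admissible* if $\int e^{\langle\theta,y\rangle-U(y)}dy<\infty$ for every $\theta$. Let $m_U(\theta)$ be the mean of the law proportional to $e^{\langle\theta,y\rangle-U(y)}$. Its covariance is $\nabla m_U(\theta)$. For the admissible potential $U=V+|\cdot|^2/(2s)$, differentiation gives
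$$
\nabla V_s(x)=\frac{x-m_U(x/s)}{s},\qquad \nabla^2V_s(x)=\frac Is-\frac{\nabla m_U(x/s)}{s^2}. \tag{3}
$$
We call the law proportional to $p_0(y)\gamma_s(x-y)$ the *posterior at $x$*.

## 3 Convexity beyond a distance

**Definition 1.** The convexity profile of $V\in C^1(\mathbb R^d)$ is
$$
\kappa_V(r)=\inf_{|x-y|=r}\frac{\langle\nabla V(x)-\nabla V(y),x-y\rangle}{r^2}.
$$
For $\alpha\ge0$ and $D>0$, we say that $V$ is *$\alpha$-convex beyond $D$* if $\kappa_V(r)\ge\alpha$ for all $r\ge D$. For $\alpha=0$ we say *convex beyond $D$*.

For $\alpha>0$, this is the strong convexity at large distances familiar from Langevin dynamics, without the usual lower curvature bound. Potentials that are convex beyond $D$ form a translation-invariant convex cone containing all convex $C^1$ functions.

**Example 1 (Gaussian mixtures).** Let $p_0=\mu*\gamma_\epsilon$, where the support of $\mu$ has diameter at most $D$. Then $x-\epsilon\nabla V(x)$ lies in the convex hull of that support. Hence $\kappa_V(r)\ge(1-D/r)/\epsilon$, and $V$ is convex beyond $D$ for every $\epsilon>0$.

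**Example 2 (Wells with exponential tails).** Let $V(x)=v(|x|)$ with $v\in C^1$ and $v'(0)=0$. Suppose that $v'$ is positive and nondecreasing on $[R,\infty)$, and that $|v'|\le v'(R)$ on $[0,R]$. Then $V$ is convex beyond $2R$.

Indeed, let $|x-y|\ge2R$ and $|x|\ge|y|$, so that $v'(|x|)\ge|v'(|y|)|$. If $c$ is the cosine of the angle between $x$ and $y$, then
$$
\langle\nabla V(x)-\nabla V(y),x-y\rangle=v'(|x|)\,(|x|-c|y|)+v'(|y|)\,(|y|-c|x|)\ge0,
$$
because $(|x|-c|y|)\pm(|y|-c|x|)=(|x|\pm|y|)(1\mp c)\ge0$.

Such a potential can have arbitrarily many wells of arbitrary depth. Sums of them with different centres remain in the class. If $v'$ is bounded, the law is not sub-Gaussian and so violates (1) for all $\alpha>0$ and $M$.

## 4 Main results

### 4.1 Propagation in time and regime shifting

**Theorem 2 (Sharp propagation of the profile).** If $V$ is $\alpha$-convex beyond $D$, then for all $s,r>0$,
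$$
\kappa_{V_s}(r)\ge\min\left\{\frac{\alpha}{1+\alpha s},\ \frac1s-\frac{D}{sr}\tanh\frac{Dr}{4s}\right\}. \tag{4}
$$
For every $d,\alpha,D,s,r$, the right-hand side equals the infimum of $\kappa_{V_s}(r)$ over all such $V$.

The first entry in (4) is the profile of a smoothed Gaussian. The second is that of two smoothed atoms at distance $D$. At each distance, no law in the class does worse than the worse of these two models.

**Corollary 3 (Regime shifting).** If $V$ is $\alpha$-convex beyond $D$, then
$$
\nabla^2V_s\succeq\min\left\{\frac{\alpha}{1+\alpha s},\ \frac{s-D^2/4}{s^2}\right\}I. \tag{5}
$$
In particular, $p_t$ is log-concave whenever $s(t)\ge D^2/4$, and no smaller threshold works for the whole class. If $\alpha>0$, then also
$$
\operatorname{Cov}(p_0)\preceq\max\{1/\alpha,\ D^2/4\}\,I. \tag{6}
$$

Before the shift, (4) shows that $V_s$ is convex beyond the positive root of $r=D\tanh(Dr/(4s))$. The heat flow therefore preserves the class, and this distance shrinks to zero at $s=D^2/4$.

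Inequality (6) combines the Brascamp–Lieb covariance bound with Popoviciu's bound for supports of diameter $D$. The former holds without any loss as long as $D\le2/\sqrt\alpha$.

### 4.2 Regime shifting from a single distance

For $0<q<1$, define the increasing function
$$
Q(q)=\sum_{n\ge1}\left(\frac{2nq^{2n}}{1-q^{2n}}+\frac{2(2n-1)q^{2n-1}}{1-q^{2n-1}}\right)=2q+O(q^2).
$$

**Theorem 4 (One distance suffices).** Suppose that $\kappa_V(D)\ge\alpha>0$ for one $D>0$. Then, for all $s>0$,
$$
\nabla^2V_s\succeq\left(\frac{\alpha}{1+\alpha s}-\frac{4\pi^2Q(q_s)}{D^2(1+\alpha s)^2}\right)I,\qquad q_s=\exp\left(-\frac{2\pi^2s}{D^2(1+\alpha s)}\right). \tag{7}
$$
This bound is optimal for every $d,\alpha,D,s$. The least variance that guarantees log-concavity is the unique root $s^*$ of $\alpha D^2(1+\alpha s)=4\pi^2Q(q_s)$, and $V_s$ is strongly convex for $s>s^*$. As $\alpha D^2\to0$,
$$
s^*=\frac{D^2}{2\pi^2}\left(\log\frac{8\pi^2}{\alpha D^2}+o(1)\right).
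$$

For example, the theorem covers $V(x)=\alpha x^2/2+P(x)$ on $\mathbb R$, uniformly over all $D$-periodic $P\in C^1$. The sign conditions in Corollary 3 and Theorem 4 cannot be relaxed.

**Proposition 5 (Absence of a regime shift).** In each of the following cases there is a smooth density on $\mathbb R$ with Lipschitz score such that no $V_s$ is convex:

(i) $\kappa_V\ge\underline\kappa$, for any prescribed nondecreasing $\underline\kappa:(0,\infty)\to(-\infty,0)$;

(ii) $\kappa_V(D)\ge0$, for any prescribed $D>0$.

### 4.3 Error bound for the Ornstein–Uhlenbeck process

**Assumption 1 (Target).** $V$ is $\alpha$-convex beyond $D$ for some $\alpha\in[0,1]$, and $\nabla V$ is $L$-Lipschitz.

We first record a bound that holds for all $f$ and $g$.

**Proposition 6 (Stability of the flow).** Under Assumption 1, $\nabla^2V_s\succeq K(s)I$, where
$$
K(s)=\max\left\{-\frac{L}{(1-Ls)_+},\ \min\left\{\frac{\alpha}{1+\alpha s},\frac{s-R^2}{s^2}\right\}\right\}
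$$
and the first entry is $-\infty$ for $Ls\ge1$. The flow (2) from $s$ to $0$ has Lipschitz constant at most
$$
\exp\left(-\frac12\int_0^sK\right)\le\frac{e^{(L+\alpha)D^2/8}}{\sqrt{1+\alpha s}}. \tag{8}
$$

Now let $f\equiv1$ and $g\equiv\sqrt2$, so that $s(t)=e^{2t}-1$. With $t_k=kh$, $T=Nh$ and a learned score $\widehat S$, the exponential integrator is
$$
\widehat Z_{k+1}=e^h\widehat Z_k+(e^h-1)\widehat S(\widehat Z_k,T-t_k),\qquad \widehat Z_0\sim\hat p_T:=\gamma_{1-e^{-2T}}.
$$
We measure the score error as Kremling et al. (2025) do.

**Assumption 2 (Score error).** $\|\widehat S(\widehat Z_k,T-t_k)-\nabla\log p_{T-t_k}(\widehat Z_k)\|_{L_2}\le\mathcal E$ for all $k<N$.

**Theorem 7 (Error bound).** Let Assumptions 1 and 2 hold, and put $\bar L=(1+L)(1+R^2)(1+LR^2)$. If $T\ge1$ and $hT\bar L\le1/2$, then
$$
\mathcal W_2(\mathcal L(\widehat Z_N),p_0)\le Ce^{(L+\alpha)D^2/8}\min\{\alpha^{-1/2},e^T\}\Big(\underbrace{e^{-T}\|X_0\|_{L_2}}_{\text{initialization}}+\underbrace{\bar L^{3/2}\sqrt d\,Th}_{\text{discretization}}+\underbrace{T\mathcal E}_{\text{score error}}\Big).
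$$
If $\mathbb EX_0=0$, the initialization term may be replaced by $e^{-2T}\|X_0\|_{L_4}^2$.

For fixed $L,D$ and $\alpha>0$, this gives the hyperparameter choices of Kremling et al. For $\alpha=0$ and centred data, take $e^T=\|X_0\|_{L_4}^2/\varepsilon$. Up to logarithms, error $O(\varepsilon)$ is then reached with $\sqrt d\,\|X_0\|_{L_4}^2/\varepsilon^2$ steps and score error $\varepsilon^2/\|X_0\|_{L_4}^2$.

### 4.4 Comparison to the weakly log-concave case

Condition (1) implies convexity beyond $2\sqrt M/\alpha$. Corollary 3 then gives the threshold $M/\alpha^2$. Discarding everything about the profile except its sign thus costs at most $1/\alpha$.

In the other direction the gain is unbounded. Suppose we know that $\kappa_V\ge-L$ below $D$ and $\kappa_V\ge\alpha$ from $D$ on. A profile of the form (1) fits under this bound only if $2\sqrt M\ge(L+\alpha)D$. For deep wells, this route gives a threshold of order $(L/\alpha)^2D^2$ and a flow constant $\exp(\Theta(L^2D^2/\alpha))$. The latter also appears in Chewi, Pooladian and Zhang (2025, Section 3.1.2). Our bounds are $D^2/4$ and $\exp((L+\alpha)D^2/8)$, and both remain finite at $\alpha=0$.

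## 5 Proof of the main results

The proofs rest on three propositions, which are proved in Appendix A.

**Proposition 8 (Reduction to lines).** Let $U\in C^1(\mathbb R^d)$ be admissible, and let $B:[0,\infty)\to[0,\infty)$ be nondecreasing. Consider all potentials $\tilde U$ on $\mathbb R$ obtained by restricting $U$ to a unit-speed line and adding a convex $C^1$ function. Suppose that each is admissible and satisfies $m_{\tilde U}(\theta+\delta)-m_{\tilde U}(\theta)\le B(\delta)$ for all $\theta\in\mathbb R$ and $\delta>0$. Then
$$
\langle m_U(\theta+\delta e)-m_U(\theta),e\rangle\le B(\delta)\qquad\text{for all }\theta\in\mathbb R^d,\ |e|=1,\ \delta>0 .
$$

**Proposition 9 (Two-point comparison).** If $U\in C^1(\mathbb R)$ is $\beta$-convex beyond $D$ with $\beta>0$, then $U$ is admissible and
$$
m_U(\theta+\delta)-m_U(\theta)\le B(\delta):=\max\{\delta/\beta,\ D\tanh(D\delta/4)\}.
$$

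**Proposition 10 (Lattice comparison).** If $U\in C^1(\mathbb R)$ and $\kappa_U(D)\ge\beta>0$, then $U$ is admissible and
$$
m_U'\le\frac1\beta+\frac{4\pi^2}{\beta^2D^2}\,Q\big(e^{-2\pi^2/(\beta D^2)}\big). \tag{9}
$$
The right-hand side is the variance of the law on $D(\mathbb Z+\frac12)$ with weights proportional to $e^{-\beta x^2/2}$.

The hypotheses of Propositions 9 and 10 are inherited by restrictions to lines and are preserved by adding convex functions. By Proposition 8, both conclusions extend to admissible potentials on $\mathbb R^d$. For (9), take $B$ linear and let $\delta\to0$.

**Proof of Theorem 2.** The potential $U=V+|\cdot|^2/(2s)$ is $\beta$-convex beyond $D$ with $\beta=\alpha+1/s$. By (3), for every unit vector $e$,
$$
\frac{\langle\nabla V_s(x+re)-\nabla V_s(x),e\rangle}{r}\ge\frac1s-\frac{B(r/s)}{sr}.
$$
This is (4).

For optimality, the laws $\gamma_{1/\alpha'}$ with $\alpha'\downarrow\alpha$ give the first entry of the minimum. For the second, take
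$$
p_0=\tfrac12(\delta_{-D'e/2}+\delta_{D'e/2})*\gamma_\epsilon,\qquad D'=D(1-\alpha\epsilon).
$$
By Example 1, its potential is $\alpha$-convex beyond $D$. Testing $V_s$ at the points $\pm re/2$ gives
$$
\kappa_{V_s}(r)\le\frac1{s+\epsilon}-\frac{D'}{(s+\epsilon)r}\tanh\frac{D'r}{4(s+\epsilon)}.
$$
Let $\epsilon\to0$. ∎

**Proof of Corollary 3.** Letting $r\to0$ in (4) gives (5). For $s<D^2/4$ and small $r$, the infimum in Theorem 2 is negative, so the threshold is optimal.

If $\alpha>0$, then $\langle\nabla V(x),x\rangle\ge\alpha|x|^2-|\nabla V(0)||x|$ for $|x|\ge D$, so $V$ is admissible. Apply Propositions 8 and 9 to $V$ at $\theta=0$, divide by $\delta$, and let $\delta\to0$. This gives (6). ∎

**Proof of Theorem 4.** Inserting (9) with $\beta=\alpha+1/s$ into (3) gives (7).

For optimality, let $P(x_1)=n\cos(2\pi x_1/D)$, $A=\|P''\|_\infty$, and
$$
V(x)=\frac\alpha2|x|^2+P(x_1)+\frac A2\sum_{i\ge2}x_i^2 .
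$$
Suppose $|x-y|=D$ and $x_1-y_1=\delta\in[0,D]$. Periodicity gives $P'(x_1)-P'(y_1)\ge-A(D-\delta)$, so
$$
\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge\alpha D^2-A\delta(D-\delta)+A(D^2-\delta^2)\ge\alpha D^2 .
$$
As $n\to\infty$, the periodic weight $e^{-P}$ concentrates on $D(\mathbb Z+\frac12)$. The variance of the first coordinate under the posterior at $0$ therefore tends to the right-hand side of (9). Hence (7) is optimal.

The function $\alpha D^2(1+\alpha s)-4\pi^2Q(q_s)$ increases strictly from $-\infty$ to $+\infty$, so it has one root. Fix $c\in\mathbb R$. At $s=\frac{D^2}{2\pi^2}(\log\frac{8\pi^2}{\alpha D^2}+c)$, it equals $\alpha D^2(1-e^{-c}+o(1))$ as $\alpha D^2\to0$. This gives the asymptotics of $s^*$. ∎

## 6 Conclusion

A regime shift is guaranteed as soon as the convexity profile is nonnegative on a half-line or positive at one point. In both cases the worst-case time is explicit and independent of the dimension and of the depth of the wells. This brings multimodal laws with exponential tails within the Wasserstein analysis of probability flow ODEs.

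Two questions remain. We have not classified nonpositive profiles whose zero set is nonempty but contains no half-line, and Proposition 5(ii) shows that the shift can fail there. We also do not claim that the sampling rates in Theorem 7 are optimal.

## Appendix

Appendix A proves Propositions 8–10. Appendix B constructs the examples of Proposition 5. Appendix C proves Proposition 6 and Theorem 7.

## A Comparison inequalities

### A.1 Proof of Proposition 8

We use the localization lemma of Lovász and Simonovits (1993) in the following form. If $F_1,F_2$ are continuous integrable functions on $\mathbb R^d$ with positive integrals, then there are $x_0,x_1\in\mathbb R^d$ and an affine $\ell:[0,1]\to[0,\infty)$ such that
$$
\int_0^1F_i((1-t)x_0+tx_1)\,\ell(t)^{d-1}dt>0\qquad(i=1,2).
$$

Absorb $\theta$ into $U$ and write $u(x)=\langle x,e\rangle$. If the claim fails, there is $b\in\mathbb R$ such that
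$$
F_1=(b-u)e^{-U}\qquad\text{and}\qquad F_2=(u-b-B(\delta))e^{\delta u-U}
$$
both have positive integrals. Take the segment given by the lemma. The function $u$ is not constant on it, since $F_1$ and $F_2$ are never positive at the same value of $u$. So, in a suitable arclength parameter $y$, we have $u=u_0+cy$ with $0<c\le1$.

Consider the law proportional to $\ell^{d-1}e^{-U}$ on the segment. By the choice of $F_1$ and $F_2$, tilting it by $e^{c\delta y}$ increases the mean of $u$ by more than $B(\delta)$.

Extend the weight $\ell^{d-1}$ by zero and write it as $e^{-\Psi}$. Then $\Psi$ is convex, lower semicontinuous and bounded below. Its Moreau envelopes are convex and $C^1$, and they increase to $\Psi$. By the hypothesis and dominated convergence, the tilt increases the mean of $y$ by at most $B(c\delta)$. Hence it increases the mean of $u$ by at most $cB(c\delta)\le B(\delta)$, a contradiction. ∎

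### A.2 Proof of Proposition 9

Fix $\theta$ and $\delta>0$. Put $r=B(\delta)$ and $s=r/\delta$. Then $1/s\le\beta$ and
$$
r\ge2R\tanh\frac{Rr}{2s}. \tag{10}
$$
The function $W(y)=U(y)-y^2/(2s)$ is convex beyond $D$. Since $W'\ge W'(0)$ on $[D,\infty)$ and $W'\le W'(0)$ on $(-\infty,-D]$, it has an affine minorant. So $U$ is admissible.

Let $\rho=e^{-W}$, $x_0=s\theta$ and $x_1=x_0+r$. Let $\nu_i$ be the posterior of $\rho$ at $x_i$, that is, the law proportional to $\rho(y)\gamma_s(x_i-y)$. Write $J(\rho)$ for the mean of $\nu_1$ minus the mean of $\nu_0$. We must show that $J(\rho)\le r$.

**Step 1: a log-concave function attached to $\rho$.** Define $\varphi(y)=\sup_{x\le y-R}W'(x)$. Convexity beyond $D$ gives
$$
\varphi(y-R)\le W'(y)\le\varphi(y+R). \tag{11}
$$
In particular, $\varphi$ is finite, continuous and nondecreasing. Let $k(y)=\exp(-\int_0^y\varphi)$. This function is log-concave, so it grows at most exponentially and all Gaussian integrals below converge. For $\lambda\in[0,1]$, set
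$$
\rho_\lambda(y)=\max\{(1-\lambda)k(y+R),\ \lambda k(y-R)\}.
$$
The ratio $k(y-R)/k(y+R)$ is nondecreasing. Hence there is $z\in[-\infty,\infty]$ such that the first entry is the maximum for $y\le z$ and the second for $y\ge z$. By (11), $w_\lambda=\rho_\lambda/\rho$ is nonincreasing to the left of $z$ and nondecreasing to the right.

**Step 2: $J(\rho)\le J(\rho_\lambda)$ for some $\lambda$.** Let $\ell=d\nu_1/d\nu_0$, a positive multiple of $e^{\delta y}$. Since $w_0$ is nonincreasing and $w_1$ is nondecreasing, the continuous function $\lambda\mapsto\operatorname{Cov}_{\nu_0}(w_\lambda,\ell)$ is nonpositive at $0$ and nonnegative at $1$. Choose a zero $\lambda$, and put $w=w_\lambda/\int w_\lambda\,d\nu_0$. Then
$$
\int(w-1)\,d\nu_0=\int(w-1)\ell\,d\nu_0=0. \tag{12}
$$
So $w\nu_0$ and $w\nu_1$ are probability measures. They are the posteriors of $\rho_\lambda$ at $x_0$ and $x_1$, and their likelihood ratio is again $\ell$. With the convex function $\Psi(t)=(t-1)\log t$, we obtain
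$$
\delta\,\big(J(\rho_\lambda)-J(\rho)\big)=\int\Psi(\ell)(w-1)\,d\nu_0. \tag{13}
$$

The set $\{w<1\}$ is an open interval. If it is empty, then $w\equiv1$ by (12) and we are done. By (12), it is not all of $\mathbb R$. Nor is it a half-line with endpoint $y_1$, since $(w-1)(\ell-\ell(y_1))$ would then have constant sign and a nonzero integral.

So it is a bounded interval $(y_1,y_2)$. Subtract from $\Psi$ the affine function that agrees with it at $\ell(y_1)$ and $\ell(y_2)$. By (12), this does not change (13). By convexity, it makes the integrand nonnegative.

**Step 3: $J(\rho_\lambda)\le r$.** Let $F=\rho_\lambda*\gamma_s$. Split the convolution at $z$, and substitute $u=y+R$ on the left and $u=y-R$ on the right. The function $\rho_\lambda$ is continuous and piecewise $C^1$, so the same can be done for $F'=\rho_\lambda'*\gamma_s$. This gives
$$
F(x)=\int k(u)\Gamma(x,u)\,du,\qquad -F'(x)=\int\varphi(u)k(u)\Gamma(x,u)\,du,
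$$
where
$$
\Gamma(x,u)=(1-\lambda)\gamma_s(x-u+R)\mathbf 1_{\{u<z+R\}}+\lambda\gamma_s(x-u-R)\mathbf 1_{\{u>z-R\}}.
$$
Thus $-(\log F)'(x)$ is the mean of $\varphi$ under the law proportional to $k(u)\Gamma(x,u)$.

We claim that $u\mapsto\Gamma(x_1,u)/\Gamma(x_0,u)$ is nondecreasing. Let $E(y)=\gamma_s(x_1-y)/\gamma_s(x_0-y)$, which is increasing. The ratio equals $E(u-R)$ for $u\le z-R$ and $E(u+R)$ for $u\ge z+R$. This settles the case $z=\pm\infty$.

If $z$ is finite, then $0<\lambda<1$. On $(z-R,z+R)$ the ratio is a weighted average of $E(u-R)$ and $E(u+R)$, so its jumps at $z\pm R$ are upward. On that interval it also equals $G(x_1-u)/G(x_0-u)$, where $G(v)=(1-\lambda)\gamma_s(v+R)+\lambda\gamma_s(v-R)$. With $c=\frac12\log\frac{\lambda}{1-\lambda}$,
$$
-(\log G)'(v)=\frac{v-R\tanh(Rv/s+c)}{s}.
$$
Using $\tanh(b+\tau)-\tanh b\le2\tanh(\tau/2)$ for $\tau\ge0$, and then (10), we get
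$$
\frac{d}{du}\log\frac{G(x_1-u)}{G(x_0-u)}\ge\frac1s\left(r-2R\tanh\frac{Rr}{2s}\right)\ge0 .
$$
This proves the claim.

Reweighting a law by a nondecreasing function cannot decrease the mean of the nondecreasing function $\varphi$. Hence $-(\log F)'(x_1)\ge-(\log F)'(x_0)$. By (3), this says $J(\rho_\lambda)\le r$. ∎

### A.3 Proof of Proposition 10

We need two facts about discrete Gaussians. For a countable set $\Lambda\subset\mathbb R$, let $S(\Lambda)$ be the second moment of the law on $\Lambda$ with weights proportional to $e^{-\beta x^2/2}$. Put $v=S(\mathbb Z+\frac12)$.

**Lemma 11.** With $q=e^{-2\pi^2/\beta}$, we have $v=1/\beta+4\pi^2Q(q)/\beta^2$. Moreover:

(a) $S(u+\mathbb Z)\le v$ for every $u\in\mathbb R$;

(b) $S(w+\mathbb N_0)\ge v$ for every $w\ge\frac12$.

*Proof.* Poisson summation and the Jacobi triple product give
$$
\Theta(u):=\sum_{j\in\mathbb Z}e^{-\beta(u+j)^2/2}=\sqrt{\frac{2\pi}{\beta}}\prod_{n\ge1}(1-q^{2n})\big(1+2q^{2n-1}\cos2\pi u+q^{4n-2}\big).
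$$
We have $S(u+\mathbb Z)=-2\,\partial_\beta\log\Theta(u)$, and taking $u=\frac12$ gives the formula for $v$. For $0<y<1$, the quantity
$$
\partial_y\log(1+2cy+y^2)=\frac{2(c+y)}{1+2cy+y^2}
$$
is increasing in $c\in[-1,1]$. Since $q$ increases with $\beta$, the second moment is largest when $\cos2\pi u=-1$. This proves (a).

For (b), symmetry gives $S(\frac12+\mathbb N_0)=v$. It therefore suffices to show that $S(w+\mathbb N_0)$ is nondecreasing for $w\ge\frac12$. Let $X,X'$ be independent samples from the law on $w+\mathbb N_0$. The derivative in $w$ is
$$
2\mathbb EX-\beta\operatorname{Cov}(X^2,X)=\mathbb E\Big[(X+X')\Big(1-\frac\beta2(X-X')^2\Big)\Big].
$$
Group the terms by $X+X'=2w+n$ and $X-X'=l$. Up to a positive factor, the derivative equals $\sum_{n\ge0}\omega_nA_n$, where
$$
\omega_n=(2w+n)e^{-\beta(2w+n)^2/4},\qquad A_n=\sum_{\substack{|l|\le n\\ l\equiv n\ (\mathrm{mod}\ 2)}}\psi(l),\qquad\psi(l)=\Big(1-\frac{\beta l^2}{2}\Big)e^{-\beta l^2/4}.
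$$

The function $\psi$ is a negative multiple of the second derivative of a Gaussian, so its Fourier transform is nonnegative. By Poisson summation, its sums over $\mathbb Z$ and $2\mathbb Z$ are nonnegative. So are the symmetric partial sums, because either all retained terms are nonnegative or all omitted terms are negative. Thus, for odd $n$, both $A_{n-1}\ge0$ and $A_{n-1}+A_n\ge0$.

If $n$ is odd and $A_n<0$, then $n^2>2/\beta$. The function $ye^{-\beta y^2/4}$ decreases for $y\ge\sqrt{2/\beta}$, and $2w+n-1\ge n$, so $\omega_{n-1}\ge\omega_n$ in this case. Hence $\omega_{n-1}A_{n-1}+\omega_nA_n\ge0$ for every odd $n$. Summing over odd $n$ proves (b). ∎

**Proof of Proposition 10.** By scaling, assume $D=1$. The hypothesis is unchanged by linear tilts, so it suffices to bound the variance of the law proportional to $e^{-U}$.

The function $\Delta(x)=U(x+\frac12)-U(x-\frac12)$ satisfies $\Delta'\ge\beta$. After a translation, $\Delta(0)=0$. Put $k(x)=e^{-U(x)+\beta x^2/2}$. Then
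$$
\log k(x+\tfrac12)-\log k(x-\tfrac12)=\beta x-\Delta(x),
$$
which is nonpositive for $x\ge0$ and nonnegative for $x\le0$. For $|u|\le\frac12$, both sequences $k(u+j)$ and $k(u-j)$, $j\ge0$, are therefore nonincreasing. In particular, $k$ is bounded and $U$ is admissible.

Let $\chi(x)=(x^2-v)e^{-\beta x^2/2}$, and fix $|u|\le\frac12$. Let $j_0\ge1$ be the first index with $\chi(u+j_0)>0$. Then $\chi(u+j)$ is nonpositive for $1\le j<j_0$ and positive for $j\ge j_0$. By monotonicity of $k(u+j)$ and Lemma 11(b),
$$
\sum_{j\ge1}\chi(u+j)k(u+j)\le k(u+j_0)\sum_{j\ge1}\chi(u+j)\le k(u)\sum_{j\ge1}\chi(u+j).
$$
The same bound holds for the negative indices. Adding the term $j=0$ and using Lemma 11(a) gives
$$
\sum_{j\in\mathbb Z}\chi(u+j)k(u+j)\le k(u)\sum_{j\in\mathbb Z}\chi(u+j)\le0 .
$$
Integrating over $u\in[-\frac12,\frac12]$ yields $\int(x^2-v)e^{-U}\le0$. So the variance is at most $v$. ∎

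## B Absence of a regime shift

**Proof of Proposition 5(i).** Let $V^\circ$ be smooth and convex, with $V^\circ(x)=|x|$ for $|x|\ge1$. Let $\eta$ be smooth with $0\le\eta'\le1$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Set $x_1=0$ and, for $n\ge2$,
$$
z_n(x)=\eta(x+n)-\eta(x)+\eta(x-n),\qquad\epsilon_n=2^{-n}\min\{1,|\underline\kappa(2n+2)|\},\qquad x_n=x_{n-1}+2n+\frac1{\epsilon_n}.
$$
Define $V$ by
$$
V'=(V^\circ)'+\sum_{n\ge2}\epsilon_nz_n(\cdot-x_n).
$$
Then $e^{-V}$ is smooth and integrable, and $V'$ is Lipschitz.

Each $z_n$ takes values in $[0,1]$, vanishes to the left of $-n-1$, and equals $1$ to the right of $n+1$. Hence $z_n(x+r)\ge z_n(x)$ for $r\ge2n+2$. Since also $z_n'\ge-1$,
$$
\kappa_V(r)\ge-\sum_{n:\,2n+2>r}\epsilon_n\ge\underline\kappa(r).
$$

Fix $s>0$. Integration by parts gives $sV_s''(x)=\operatorname{Cov}(Y,V'(Y))$, where $Y$ follows the posterior at $x$. Put
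$$
c_n=1+\sum_{2\le m<n}\epsilon_m,\qquad g_n(y)=\frac{V'(x_n+y)-c_n}{\epsilon_n}.
$$
Then $g_n\to1-\eta$ pointwise. We have $|\epsilon_ng_n|\le3$ everywhere and $0\le g_n\le2$ for $y\ge-1/\epsilon_n$. Consequently $|g_n(y)|\le3(1+|y|)$.

At $x=x_n+sc_n$, the variable $Y-x_n$ has density proportional to $\gamma_s(y)\exp(-\epsilon_n\int_0^yg_n)$. By dominated convergence,
$$
\frac{s\,V_s''(x_n+sc_n)}{\epsilon_n}\longrightarrow-\int y\,\eta(y)\gamma_s(y)\,dy<0 .
$$
So $V_s$ is not convex. ∎

**Proof of Proposition 5(ii).** Take $V(x)=\sqrt{1+x^2}+\cos(2\pi x/D)$, which has $\kappa_V(D)\ge0$. The functions $e^{nD-V(x+nD)}$ converge to $e^{-x-\cos(2\pi x/D)}$ and are dominated by $e^{1-x}$. If $V_s$ were convex, the convolution of this limit with $\gamma_s$ would be log-concave. But that convolution is $e^{-x}$ times a nonconstant periodic function, since Gaussian smoothing annihilates no Fourier coefficient. Such a function is not log-concave. ∎

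## C Error bound for the Ornstein–Uhlenbeck process

**Proof of Proposition 6.** Put $\lambda=1/s$. By (5) and the Brascamp–Lieb inequality, every posterior has covariance at most $c(\lambda)I$, where
$$
c(\lambda)=\min\left\{\frac1{(\lambda-L)_+},\ \max\Big\{\frac1{\lambda+\alpha},R^2\Big\}\right\}\ge\frac1{\lambda+\alpha}.
$$
By (3), this gives the lower bound $K(s)=1/s-c(\lambda)/s^2$. Moreover,
$$
\int_0^\infty\Big(\frac{\alpha}{1+\alpha s}-K(s)\Big)ds=\int_0^\infty\Big(c(\lambda)-\frac1{\lambda+\alpha}\Big)d\lambda .
$$
The right-hand side is the area of $\{(\lambda,y):\lambda>0,\ 1/(\lambda+\alpha)<y<c(\lambda)\}$. On this set, $0<y<R^2$ and $1/y-\alpha<\lambda<1/y+L$. The area is therefore at most $(L+\alpha)R^2$, which proves (8). The Lipschitz bound follows from Grönwall's inequality applied to (2). ∎

**Proof of Theorem 7.**

**Step 1: Hessian bounds.** We have $-\nabla^2\log p_t(x)=(1+s)\nabla^2V_s(e^tx)$ with $s=e^{2t}-1$. Also $\nabla^2V_s\preceq\min\{L,1/s\}I$, by (3) and because mixtures of log-convex functions are log-convex.

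The function $K$ is nonnegative for $s\ge R^2$. Its minimum is $-L(1+LR^2)$, attained at $s=R^2/(1+LR^2)$. It follows that $\|\nabla^2\log p_t\|_{\rm op}\le\bar L$.

Put $\psi(t)=1-(1+s)K(s)$. Since $\alpha\le1$, we have $0\le\psi\le2\bar L$. The function $K$ follows its three formulas on consecutive intervals, and $\psi$ has at most four monotone pieces. Its total variation is thus at most $8\bar L$.

**Step 2: amplification.** The map $x\mapsto e^hx+(e^h-1)\nabla\log p_{T-t_k}(x)$ has a symmetric Jacobian. As $h\bar L\le\frac12$, its eigenvalues lie in $[0,\Lambda_k]$, where $\Lambda_k=1+(e^h-1)\psi(T-t_k)\ge1$. Using $e^h-1\le h+h^2$, the variation bound and (8),
$$
\prod_{k<N}\Lambda_k\le\exp\Big(\int_0^T\psi+8h\bar L+2hT\bar L\Big)\le\frac{e^{5+T}e^{(L+\alpha)D^2/8}}{\sqrt{1+\alpha(e^{2T}-1)}}\le e^5e^{(L+\alpha)D^2/8}\min\{\alpha^{-1/2},e^T\}. \tag{14}
$$

**Step 3: the score along a trajectory.** This step is a time-integrated form of the score perturbation estimate of Chen et al. (2023). Write $u=\log p_t$, $H=\nabla^2u$ and $\mathcal A=\Delta+\nabla u\cdot\nabla$. Let $x_t\sim p_t$ solve $\dot x_t=-x_t-\nabla u(x_t)$, and put $\sigma_t=\nabla u(x_t)$. The equation $\partial_tu=\Delta u+|\nabla u|^2+x\cdot\nabla u+d$ and Bochner's formula give, with Hilbert–Schmidt norms,
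$$
\dot\sigma_t=(\mathcal A\nabla u+\nabla u)(x_t),\qquad\mathbb E|\mathcal A\nabla u|^2=\mathbb E\|\nabla^3u\|^2-\mathbb E\operatorname{tr}H^3,\qquad\mathbb E|\nabla u|^2=-\mathbb E\operatorname{tr}H,
$$
$$
\frac d{dt}\mathbb E\|H\|^2=-2\mathbb E\|\nabla^3u\|^2+4\mathbb E\operatorname{tr}H^3+4\mathbb E\|H\|^2 .
$$

The integrations by parts are justified for $t>0$. Every tilt of a posterior is again a posterior with bounded covariance, so the posteriors are uniformly sub-Gaussian about their means. Hence all derivatives of $u$ of order at least two are bounded, locally uniformly in $t$. Moreover, $p_0$ has all moments, because $p_0*\gamma_{R^2}$ is log-concave.

Integrating the last identity gives $\int_0^T\mathbb E\|\nabla^3u\|^2dt\le5Td\bar L^3$. By Cauchy–Schwarz,
$$
\int_0^T\|\dot\sigma_t\|_{L_2}\,dt\le C\bar L^{3/2}\sqrt d\,T. \tag{15}
$$

**Step 4: recursion.** Couple $\widehat Z_0$ optimally with $x_T$, and let $e_k=\|\widehat Z_k-x_{T-t_k}\|_{L_2}$. The exact trajectory satisfies
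$$
x_{T-t_{k+1}}=e^hx_{T-t_k}+\int_{t_k}^{t_{k+1}}e^{t_{k+1}-t}\sigma_{T-t}\,dt .
$$
Subtracting this from the scheme and using Assumption 2 gives
$$
e_{k+1}\le\Lambda_ke_k+(e^h-1)\Big(\mathcal E+\int_{t_k}^{t_{k+1}}\|\dot\sigma_{T-t}\|_{L_2}\,dt\Big).
$$
Together with (14), (15) and $e_0\le e^{-T}\|X_0\|_{L_2}$, this proves the first bound.

**Step 5: centred data.** Let $Y_\lambda=\sqrt\lambda X_0+Z$. The standard identity for the derivative of the minimum mean-square error (Payaró and Palomar, 2009) states that
$$
\frac d{d\lambda}\mathbb E\big|\mathbb E[X_0\mid Y_\lambda]\big|^2=\mathbb E\operatorname{tr}\big(\operatorname{Cov}(X_0\mid Y_\lambda)^2\big).
$$
The right-hand side is at most $\mathbb E|X_0|^4$. If $\mathbb EX_0=0$, it follows that $\|\mathbb E[X_0\mid Y_\lambda]\|_{L_2}\le\sqrt\lambda\,\|X_0\|_{L_4}^2$.

The laws of $\tau X_0+\sqrt sZ$, $0\le\tau\le1$, solve the continuity equation with velocity $\mathbb E[X_0\mid\tau X_0+\sqrt sZ]$. Therefore
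$$
\mathcal W_2(p_0*\gamma_s,\gamma_s)\le\int_0^1\frac{\tau}{\sqrt s}\|X_0\|_{L_4}^2\,d\tau=\frac{\|X_0\|_{L_4}^2}{2\sqrt s}.
$$
Taking $s=e^{2T}-1$ and rescaling by $e^{-T}$ gives $e_0\le e^{-2T}\|X_0\|_{L_4}^2$. ∎

## References

- J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt (2018). Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli* 24.
- G. Brigati and F. Pedrotti (2025). Heat flow, log-concavity, and Lipschitz transport maps. *Electron. Commun. Probab.* 30.
- L.-P. Chaintron, G. Conforti and K. Eichinger (2025). Propagation of weak log-concavity along generalised heat flows via Hamilton–Jacobi equations. arXiv:2508.07931.
- S. Chen, S. Chewi, H. Lee, Y. Li, J. Lu and A. Salim (2023). The probability flow ODE is provably fast. arXiv:2305.11798.
- S. Chewi, A.-A. Pooladian and M. S. Zhang (2025). Stability of the Kim–Milman flow map. arXiv:2511.01154.
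- G. Conforti (2024). Weak semiconvexity estimates for Schrödinger potentials and logarithmic Sobolev inequality for Schrödinger bridges. *Probab. Theory Related Fields* 189.
- A. Eberle (2016). Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields* 166.
- X. Gao and L. Zhu (2024). Convergence analysis for general probability flow ODEs of diffusion models in Wasserstein distances. Preprint.
- M. Gentiloni-Silveri and A. Ocello (2025). Beyond log-concavity and score regularity: improved convergence bounds for score-based generative models in W2-distance. *ICML*.
- S. Karlin and A. Novikoff (1963). Generalized convex inequalities. *Pacific J. Math.* 13.
- Y.-H. Kim and E. Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.
- Y. Koike (2026). Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.
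- G. Kremling, F. Iafrate, M. Taheri and J. Lederer (2025). Non-asymptotic error bounds for probability flow ODEs under weak log-concavity. arXiv:2510.17608.
- K.-A. Lee and J. L. Vázquez (2003). Geometrical properties of solutions of the porous medium equation for large times. *Indiana Univ. Math. J.* 52.
- L. Lovász and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.
- D. Mikulincer and Y. Shenfeld (2023). On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2327.
- M. Payaró and D. P. Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
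- Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- A. Stéphanovitch (2026). Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.
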